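\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{Three-phase harmonic elimination with one switch per equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three-phase selective harmonic elimination asks for a quarter-wave symmetric staircase signal with values in $[-1,1]$, fundamental amplitude $m$, and no harmonics of orders $6j\pm1$, $1\le j\le n$. It is a multilevel control problem with $N=2n+1$ terminal conditions. For two levels, every $n\ge1$ and every $0<m\le2/\sqrt3$, we prove that $N$ switching angles per quarter period suffice. Exactly one such solution has all its angles in $(0,\pi/3)$. It is analytic in $m$ and is obtained by minimizing a convex dual functional. It persists for $m<m_n$, where $m_n=\frac2{\sqrt3}\big(1+\frac{\pi^2}{72n^2}\big)+O(n^{-8/3})$, and the largest amplitude attainable by any signal bounded by one has the same expansion. For $L\ge3$ equally spaced levels and $0<m\le2/\sqrt3$, fewer than $N+L/2+1$ angles suffice. The proofs rest on the fact that the $N$ sines involved form a Chebyshev system on $(0,\pi/3)$.
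\end{abstract}

\maketitle

\section{Introduction}

This paper studies how many switches a multilevel control needs in the application from which the notion arose, harmonic elimination in power converters. A converter outputs a step function with finitely many possible values. The switching angles must be chosen so that the fundamental has a given amplitude $m$ and certain harmonics vanish. In a three-phase converter the multiples of three cancel between the phases, so the harmonics to be removed are the pairs $(5,7)$, $(11,13)$, $(17,19)$, and so on. Removing $n$ pairs and fixing $m$ gives $N=2n+1$ equations.

Biccari and Zuazua \cite{BZ} construct staircase controls for linear systems by minimizing a piecewise linear penalization of the adjoint state. This approach and its primal counterpart are applied to harmonic modulation in \cite{BEO,BZ2}. Two questions are left open in \cite{BZ}: the least number of switches, and the description of the solvable set. For harmonic elimination they are much older. Since Patel and Hoft \cite{PH1,PH2}, the practice has been to take as many angles as equations and to solve the resulting system numerically; see the survey \cite{DKA}. To our knowledge, it has not been proved that the three-phase system has a solution for every $n$.

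For two levels and odd $N$, computations show a branch of solutions with all angles below $60^\circ$ \cite{TMG,EZL}. For individual small values of $N$, the equations can be solved by algebraic elimination \cite{CTMD,SZLC}. A theory for all $N$ exists in the single-phase case, where consecutive odd harmonics are prescribed. That case is a classical Markov moment problem \cite{KS,KN} and can be solved with orthogonal polynomials \cite{CC,CCCS}. It applies to the three-phase problem if the multiples of three are prescribed as well, but it then uses $3n+1$ angles, about $50\%$ more than the number of equations. With $L$ levels, counting the zeros of the switching function in the dual method gives the bound $(L-1)(3n+1)$.

We prove the following for quarter-wave symmetric signals and every $n\ge1$.
\begin{itemize}
\item[1.] With two levels, $N$ angles suffice for all $0<m\le2/\sqrt3$. The solution with angles in $(0,\pi/3)$ is unique and analytic in $m$. More generally, these $N$ angles are global analytic coordinates on the interior of an explicit convex set of targets. For almost every target in this set, no waveform with fewer angles exists.
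\item[2.] This branch covers all positive amplitudes attainable by any signal bounded by one, except for an interval of length $O(n^{-8/3})$. At its limiting amplitude, $2n$ angles eliminate $2n$ harmonics, which is the problem considered in \cite{PH1}.
\item[3.] With $L\ge3$ equally spaced levels and $0<m\le2/\sqrt3$, fewer than $N+L/2+1$ angles suffice. The number of levels thus enters additively.
\end{itemize}
It matters that the harmonics come in complete pairs. For an even number of equations, our two-level result uses one angle more than there are equations.

We apply the dual method of \cite{BZ} on two thirds of the time horizon and freeze the control on the rest. Freezing each phase near its peak is a familiar device in carrier-based modulation \cite{HKL}. The new ingredient is an oscillation theorem. On the whole horizon a switching function can have $3n$ zeros, but on the shorter one it has at most $2n=N-1$.

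Section \ref{sec:problem} sets up the problem and states the existence theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:structure} treats the attainable amplitudes and lower bounds on the number of switches. Section \ref{sec:numerics} compares the results with known numerical solutions, and Section \ref{sec:open} lists open problems. The appendix contains the trigonometric identities we use.

\section{Problem formulation and main results}\label{sec:problem}

Fix $n\ge1$ and set
\[
N=2n+1,\qquad \E=\{1\}\cup\{6j-1,\,6j+1:\ 1\le j\le n\},\qquad D(t)=(\sin kt)_{k\in\E}\in\RR^N.
\]
A signal is a bounded measurable function $u$ on $(0,\pi/2)$, extended to $\RR$ by the quarter-wave symmetries $u(-t)=-u(t)$ and $u(\pi-t)=u(t)$. Its Fourier series is $\sum_{k\text{ odd}}b_k\sin kt$, and we write
\[
b(u)=(b_k)_{k\in\E}=\frac4\pi\int_0^{\pi/2}u(t)D(t)\,dt.
\]
As in \cite{BEO,BZ2}, the condition $b(u)=b$ says that $u$ steers the system $x'=-\frac4\pi D(t)u$ from $x(0)=b$ to $x(\pi/2)=0$. The adjoint state is a constant vector $p\in\RR^N$, and the switching function is
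\[
f_p(t)=\langle p,D(t)\rangle=\sum_{k\in\E}p_k\sin kt.
\]
The \emph{harmonic elimination problem} is
\begin{equation}\label{eq:SHE}
b(u)=me_1,
\end{equation}
where $e_1$ is the unit vector of the index $k=1$. We take $m>0$, since negative amplitudes are obtained by changing the sign of $u$. Throughout, we write
\[
\mu=\frac{\sqrt3}{2}\,m.
\]

\begin{definition}
Let $L\ge2$, $h=2/(L-1)$ and $\mathcal R=\{-1,-1+h,\dots,1\}$. An \emph{$L$-level waveform} is a step function $u:(0,\pi/2)\to\mathcal R$ with finitely many jumps, all of size $h$, and with $|u(0^+)|\le h/2$. Its \emph{switching angles} are its jump points in $(0,\pi/2)$.
\end{definition}

The condition on $u(0^+)$ ensures that the periodic extension also has the staircase property of \cite{BZ}.

We use the two intervals $I=(0,\pi/3)$ and $I'=(\pi/6,\pi/2)$. For $J\in\{I,I'\}$, let $\Delta_J$ be the set of $\alpha\in J^N$ with $\alpha_1<\dots<\alpha_N$. For $\alpha\in\Delta_J$ and $0<t<\pi/2$, put
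\[
v_\alpha(t)=\sum_{j=1}^N(-1)^{j-1}\chi_{\{t>\alpha_j\}},\qquad u_\alpha=2v_\alpha-1.
\]
Since $N$ is odd, the two-level waveform $u_\alpha$ starts at $-1$ and ends at $1$. For this waveform, \eqref{eq:SHE} is the Patel--Hoft system
\begin{equation}\label{eq:PH}
-1+2\sum_{j=1}^N(-1)^{j-1}\cos k\alpha_j=
\begin{cases}\pi m/4,&k=1,\\ 0,&k\in\E\setminus\{1\}.\end{cases}
\end{equation}

Our first result concerns arbitrary targets. Let
\[
\Sigma=\big\{b(u):\ |u|\le1,\ \ u=1\text{ on }(\pi/3,\pi/2)\big\}.
\]
Here $u$ is only required to be measurable. We write $s^+=\max(s,0)$.

\begin{theorem}\label{thm:general}
For every $n\ge1$ the following hold.
\begin{itemize}
\item[1.] The set $\Sigma$ is the compact convex set
\[
\Sigma=\Big\{b\in\RR^N:\ \langle b,p\rangle\le\frac8\pi\int_If_p^+\,dt\ \text{ for all }p\in\RR^N\Big\},
\]
and $\alpha\mapsto b(u_\alpha)$ is a real-analytic diffeomorphism of $\Delta_I$ onto its interior.
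\item[2.] For $b$ in the interior of $\Sigma$, the convex functional
\begin{equation}\label{eq:dual}
\mathcal J_b(p)=\int_I\big(f_p(t)-1\big)^+dt-\frac\pi8\langle b,p\rangle
\end{equation}
has a unique minimizer $p^\ast$. The angles $\alpha\in\Delta_I$ with $b(u_\alpha)=b$ are the zeros of $f_{p^\ast}-1$ in $I$.
\item[3.] This $u_\alpha$ is the only two-level waveform with coefficients $b$ that has at most $N$ switching angles, none of them in $(\pi/3,\pi/2)$.
\end{itemize}
\end{theorem}

The second result specializes to harmonic elimination.

\begin{theorem}\label{thm:two}
For every $n\ge1$ there is a number $m_n>2/\sqrt3$ with the following properties.
\begin{itemize}
\item[1.] For $m>0$, system \eqref{eq:PH} has a solution with $0<\alpha_1<\dots<\alpha_N<\pi/3$ if and only if $m<m_n$. This solution is unique, has an invertible Jacobian matrix, and is real-analytic in $m\in(0,m_n)$.
\item[2.] For $m=m_n$, problem \eqref{eq:SHE} is solved by a two-level waveform with exactly $2n$ switching angles, all in $I$. Up to sign, it is the only two-level waveform with at most $2n$ angles, all in $I$, whose harmonics of orders $k\in\E\setminus\{1\}$ vanish.
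\end{itemize}
\end{theorem}

One sequence of levels and one analytic choice of angles therefore serve the whole range $0<m\le2/\sqrt3$. The discontinuities caused by patching several waveforms together, discussed in \cite[Section 3]{BEO}, can be avoided in this setting.

\begin{theorem}\label{thm:multi}
Let $n\ge1$ and $L\ge3$.
\begin{itemize}
\item[1.] For every $0<m\le2/\sqrt3$, problem \eqref{eq:SHE} is solved by an $L$-level waveform with $K$ switching angles, where
\[
K<N+\frac\mu h+\frac32\le N+\frac L2+1.
\]
In particular, $N+2$ angles suffice for three levels.
\item[2.] If $L$ is odd and $0<m\le2h/3$, then $N$ angles suffice. More precisely, there is a unique $\alpha\in\Delta_{I'}$ such that $hv_\alpha$ solves \eqref{eq:SHE}, and it is real-analytic in $m$.
\end{itemize}
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

We begin with the oscillation theorem. Differentiating until the highest frequency dominates is an idea that goes back to Sturm and Liouville; see \cite{BH}. Their argument uses a boundary condition at each end of the interval. Here there is none at $\pi/3$. We use instead a relation between the two ends, which prevents the loss of a zero when the number of zeros is odd.

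\begin{lemma}\label{lem:zeros}
Let $p\ne0$ and $J\in\{I,I'\}$. Each of $f_p$ and $f_p'$ has at most $2n$ zeros in $J$, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $Z(g)$ be the number of zeros in $I$ of a nonconstant trigonometric polynomial $g$, counted with multiplicity. Rolle's theorem gives $Z(g')\ge Z(g)-1$, and $Z(g')\ge Z(g)$ if $g(0)=0$. Since $\cos(k\pi/3)=1/2$ for all $k\in\E$, every $f=f_q$ with $q\neq0$ satisfies
\begin{equation}\label{eq:bc}
f(0)=0,\qquad f'(\pi/3)=\tfrac12f'(0).
\end{equation}
We claim that
\begin{equation}\label{eq:implications}
Z(f)\ge2n+1\ \Longrightarrow\ Z(f')\ge2n+1\ \Longrightarrow\ Z(f'')\ge2n+1.
\end{equation}
The first implication follows from $f(0)=0$. The second follows in the same way if $f'(0)=0$. If $f'(0)\ne0$, then by \eqref{eq:bc} the function $f'$ has the same nonzero sign at both ends of $I$. Hence $Z(f')$ is even, so $Z(f')\ge2n+2$ and $Z(f'')\ge2n+1$. This proves \eqref{eq:implications}.

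Suppose that $f_p$ or $f_p'$ has at least $2n+1$ zeros in $I$. Every derivative of $f_p$ of even order is again of the form $f_q$ with $q\ne0$. Iterating \eqref{eq:implications} gives
\begin{equation}\label{eq:many}
Z\big(f_p^{(2j+1)}\big)\ge2n+1\qquad\text{for all }j\ge0.
\end{equation}
Let $k$ be the largest index with $p_k\ne0$. As $j\to\infty$,
\[
(-1)^jk^{-2j-1}f_p^{(2j+1)}(t)=\sum_{l\in\E,\ l\le k}p_l\Big(\frac lk\Big)^{2j+1}\cos lt\ \longrightarrow\ p_k\cos kt\qquad\text{in }C^1([0,\pi/3]).
\]
The limit does not vanish at $0$ or at $\pi/3$. Its zeros in $I$ are simple, and they are the points $(i-\frac12)\pi/k$ with
\[
1\le i<\frac k3+\frac12\le2n+\frac56.
\]
There are at most $2n$ of them. Hence $Z(f_p^{(2j+1)})\le2n$ for large $j$, which contradicts \eqref{eq:many}.

For $I'$, let $q_k=p_k\sin(k\pi/2)/k$. Then $f_p(\pi/2-t)=f_q'(t)$ and $f_p'(\pi/2-t)=-f_q''(t)$. Since $t\mapsto\pi/2-t$ maps $I$ onto $I'$, the result for $I$ applies.
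\end{proof}

\begin{remark}\label{rem:even}
\em{Both the interval and the parity of $N$ are needed. On $(0,\pi/2)$, the function $\sin(6n+1)t$ has $3n$ zeros. For the incomplete pair $\{1,5\}$, the function $\sin5t+\frac{11}{10}\sin t$ has two zeros in $I$. Indeed, $\sin5t/\sin t=4y^2+2y-1$ with $y=\cos2t$, and this equals $-1$ at $y=0$ and $y=-\frac12$, and $-\frac54$ at $y=-\frac14$.}
\end{remark}

For $J\in\{I,I'\}$ and measurable $v:J\to[0,1]$, let $y(v)=\int_JvD\,dt$, and let $\M_J$ be the set of all these vectors. It is convex, it is compact by weak-$\ast$ compactness, and its support function is $p\mapsto\int_Jf_p^+dt$. Functions that agree almost everywhere are identified.

Given Lemma \ref{lem:zeros}, the next proposition is an instance of Markov's theory of principal representations \cite{KS,KN}. We give a full proof by duality, which also produces the functional \eqref{eq:dual}.

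\begin{proposition}\label{prop:markov}
Let $J\in\{I,I'\}$.
\begin{itemize}
\item[1.] For measurable $v:J\to[0,1]$, the following are equivalent:
\begin{itemize}
\item[(a)] $y(v)\in\partial\M_J$;
\item[(b)] $v=\chi_{\{f_p>0\}}$ for some $p\ne0$;
\item[(c)] $v$ is a step function with values in $\{0,1\}$ and at most $2n$ jumps.
\end{itemize}
In that case, no other function $J\to[0,1]$ has the moments $y(v)$.
\item[2.] The map $\alpha\mapsto y(v_\alpha)$ is a real-analytic diffeomorphism of $\Delta_J$ onto the interior of $\M_J$.
\item[3.] If $y=y(v_\alpha)$, the functional $F(p)=\int_J(f_p-1)^+dt-\langle y,p\rangle$ has a unique minimizer $p^\ast$, and $\alpha_1,\dots,\alpha_N$ are the zeros of $f_{p^\ast}-1$ in $J$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1: the boundary.} The point $y(v)$ lies on the boundary if and only if it lies on a supporting hyperplane, that is, $\int_Jvf_p=\int_Jf_p^+$ for some $p\ne0$. Since $f_p$ has finitely many zeros, this equality means that $v=\chi_{\{f_p>0\}}$. This proves the equivalence of (a) and (b), and the uniqueness assertion. Lemma \ref{lem:zeros} shows that (b) implies (c).

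Suppose that $v$ is as in (c), with exactly $2n$ jumps. Since $2n<N$, some $f_p$ with $p\ne0$ vanishes at these points. By Lemma \ref{lem:zeros}, they are simple zeros and there are no others in $J$. Thus (b) holds with $p$ or $-p$. A function with fewer jumps is an $L^1$ limit of functions with exactly $2n$ jumps, obtained by adding jumps near an end of $J$. Since $\partial\M_J$ is closed, (c) implies (a) in all cases.

\medskip\noindent
\textbf{Step 2: injectivity.} Let $\alpha\in\Delta_J$. By Lemma \ref{lem:zeros}, the vectors $D(\alpha_1),\dots,D(\alpha_N)$ form a basis of $\RR^N$. Hence there is a unique $p$ with $f_p(\alpha_j)=1$ for all $j$. We claim that
\begin{equation}\label{eq:orientation}
v_\alpha=\chi_{\{f_p>1\}}\quad\text{on }J.
\end{equation}
Rolle's theorem gives a zero of $f_p'$ in each of the $2n$ intervals $(\alpha_j,\alpha_{j+1})$, and by Lemma \ref{lem:zeros} there are no others in $J$. So the $\alpha_j$ are simple zeros of $f_p-1$, and they are its only zeros in $\overline J$. Since $N$ is odd, $f_p-1$ has opposite signs at the two ends of $J$.

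It remains to see that the sign at the left end is negative. For $J=I$ this follows from $f_p(0)=0$. For $J=I'$, identity \eqref{eq:A1} gives $f_p(\pi/2)=2f_p(\pi/6)$, which excludes $f_p(\pi/6)>1>f_p(\pi/2)$. This proves \eqref{eq:orientation}.

If $v:J\to[0,1]$ satisfies $y(v)=y(v_\alpha)$ and $v\ne v_\alpha$, then \eqref{eq:orientation} gives
\[
\int_J(v-v_\alpha)\,dt=\int_J(1-f_p)(v-v_\alpha)\,dt>0.
\]
Thus $v_\alpha$ is the unique minimizer of $\int_Jv$ among the functions $J\to[0,1]$ with the same moments. Consequently $\alpha\mapsto y(v_\alpha)$ is injective. By Step 1, its image lies in the interior of $\M_J$. Its Jacobian matrix has columns $(-1)^jD(\alpha_j)$ and is invertible.

\medskip\noindent
\textbf{Step 3: surjectivity.} Let $y$ be an interior point of $\M_J$. There is $\eta>0$ such that $\int_Jf_p^+-\langle y,p\rangle\ge\eta|p|$ for all $p$. Since $(s-1)^+\ge s^+-1$, the functional $F$ is coercive and has a minimizer $p^\ast$.

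For every $p$, the analytic function $f_p-1$ equals $-1$ at $t=0$, so it has finitely many zeros in $J$. By dominated convergence, $F$ is differentiable and
\[
\nabla F(p)=y\big(\chi_{\{f_p>1\}}\big)-y.
\]
Hence $v=\chi_{\{f_{p^\ast}>1\}}$ has the moments $y$. By Step 1 it has at least $N$ jumps, so $p^\ast\neq0$. By Rolle's theorem and Lemma \ref{lem:zeros}, $f_{p^\ast}-1$ has at most $N$ zeros in $J$. Its zeros therefore form a point $\alpha\in\Delta_J$, and $v=v_\alpha$ by \eqref{eq:orientation}.

This proves surjectivity, and part 2 follows from the analytic inverse function theorem. Finally, $y$ determines $\alpha$, and $\alpha$ determines $p^\ast$ through the equations $f_{p^\ast}(\alpha_j)=1$. The minimizer is therefore unique.
\end{proof}

Two identities connect this proposition with our problem. By \eqref{eq:A2},
\begin{equation}\label{eq:clamp}
u=c\ \text{ on }(\pi/3,\pi/2)\quad\Longrightarrow\quad b(u)=\frac4\pi\int_I(u+c)D\,dt
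\end{equation}
for any constant $c$. By \eqref{eq:A3} with $l=1$,
\begin{equation}\label{eq:reference}
\frac8\pi\int_I\mu\cos\Big(\frac\pi3-t\Big)D(t)\,dt=me_1.
\end{equation}
The signal equal to $2\mu\cos(\pi/3-t)-1$ on $I$ and to $1$ afterwards is the reference signal of the discontinuous modulation scheme known as DPWM1 \cite{HKL}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $c=1$ and $u=2v-1$ on $I$ in \eqref{eq:clamp}. This gives $\Sigma=\frac8\pi\M_I$ and $b(u_\alpha)=\frac8\pi y(v_\alpha)$. Parts 1 and 2 then follow from Proposition \ref{prop:markov}.

Let $u$ be a waveform as in part 3. It equals a constant $c=\pm1$ on $(\pi/3,\pi/2)$. By \eqref{eq:clamp}, the coordinate $b_1$ is nonnegative on $\Sigma$, hence positive in its interior, whereas $c=-1$ would give $b_1\le0$. So $c=1$. By part 1 of Proposition \ref{prop:markov}, $u$ has at least $N$ jumps in $I$. It therefore has exactly $N$, and none at $\pi/3$. Since $N$ is odd, $u=u_{\alpha'}$ for some $\alpha'\in\Delta_I$, and injectivity gives $\alpha'=\alpha$.
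\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\textbf{Step 1: the range of amplitudes.} The set $\Sigma$ is compact and convex, contains $0$, and lies in $\{b_1\ge0\}$. Hence
\begin{equation}\label{eq:mn}
\{m\in\RR:\ me_1\in\Sigma\}=[0,m_n]
\end{equation}
for some $m_n$. The function $\cos(\pi/3-t)$ takes values in $(0,1)$ on $I$. By \eqref{eq:reference} and part 1 of Proposition \ref{prop:markov}, $\frac2{\sqrt3}e_1$ is an interior point of $\Sigma$. It follows that $m_n>2/\sqrt3$ and, by convexity, that $me_1$ is an interior point exactly when $0<m<m_n$. Part 1 now follows from Theorem \ref{thm:general}.

\medskip\noindent
\textbf{Step 2: the limiting amplitude.} Let $m=m_n$. Since $me_1\in\partial\Sigma$, there is a unique $v:I\to[0,1]$ with $\frac8\pi y(v)=me_1$. It takes the values $0$ and $1$ and has at most $2n$ jumps.

We have $2/\sqrt3<m\le4/\pi$, so $1<\mu<2$. The function $w(t)=\mu\cos(\pi/3-t)$ increases from $\mu/2$ to $\mu$, and it equals $1$ at a single point $t^\ast\in I$. Let $\tilde v=v\chi_{(0,t^\ast)}$. Almost everywhere, $v-w$ is positive where $\tilde v=1$ and negative where $\tilde v=0$.

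If $\tilde v$ had at most $2n$ jumps, Proposition \ref{prop:markov} would give $\tilde v=\chi_{\{f_p>0\}}$ for some $p\ne0$. Then $\int_I(v-w)f_p>0$, which contradicts \eqref{eq:reference}. So $\tilde v$ has at least $2n+1$ jumps. This forces $v$ to have exactly $2n$ jumps, all in $(0,t^\ast)$, and to equal $1$ after the last one. The waveform equal to $2v-1$ on $I$ and to $1$ afterwards has no jump at $\pi/3$, and it solves \eqref{eq:SHE} with $2n$ angles.

Conversely, let $u$ be a two-level waveform with at most $2n$ angles, all in $I$, such that $b(u)=m'e_1$ for some real $m'$. After a change of sign, $u=1$ on $(\pi/3-\eta,\pi/2)$ for some $\eta>0$. Then $m'>0$ by \eqref{eq:clamp}, and $m'e_1\in\partial\Sigma$ by Proposition \ref{prop:markov}. Hence $m'=m_n$, and $u$ is the waveform found above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
We prove part 2 first. If $0<m\le2h/3$, the function $\varphi(t)=\sqrt3\,m\sin(t-\pi/6)/h$ takes values in $(0,1)$ on $I'$, so its moments lie in the interior of $\M_{I'}$. By \eqref{eq:A4}, $\frac{4h}\pi\int_{I'}\varphi D\,dt=me_1$. Thus $b(hv_\alpha)=me_1$ is equivalent to $y(v_\alpha)=y(\varphi)$, and the assertion follows from Proposition \ref{prop:markov} with $J=I'$.

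The proof of part 1 has three steps. Note that $h\le1$ and $0<\mu\le1$.

\medskip\noindent
\textbf{Step 1: a solution with values in $\mathcal R$.} Choose $c\in\mathcal R$ such that $\delta:=\mu-c\in(-h/2,h/2]$. Then $c\ge0$. Let
\[
r(t)=2\mu\cos(\pi/3-t)-c\ \text{ on }I,\qquad r=c\ \text{ on }(\pi/3,\pi/2).
\]
By \eqref{eq:clamp} and \eqref{eq:reference}, $b(r)=me_1$. On $I$, the function $r$ increases strictly from $\delta$ to $c+2\delta$. We have $c+2\delta\le1$, because $\delta>0$ implies $c\le1-h$. Hence $-1<r<1$ on $I$.

For $t\in I$ let $\lambda(t)$ be the largest level not exceeding $r(t)$, and set $\lambda=c-h$ on $(\pi/3,\pi/2)$. All values of $\lambda$ lie in $\mathcal R\setminus\{1\}$. We have $r=\lambda+h\varphi$, where $0<\varphi<1$ almost everywhere on $I$ and $\varphi=1$ on $(\pi/3,\pi/2)$. Proposition \ref{prop:markov} gives $\alpha\in\Delta_I$ with $y(v_\alpha)=y(\varphi)$. Therefore $\lambda+hv_\alpha$ takes values in $\mathcal R$ and solves \eqref{eq:SHE}.

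\medskip\noindent
\textbf{Step 2: the jumps of $\lambda$.} We claim that
\begin{equation}\label{eq:lambda}
\lambda=\lambda_0+h\sum_{i=1}^{K_0}\sigma_i\chi_{\{t>\theta_i\}},\qquad |\lambda_0|\le\frac h2,\qquad K_0<\frac\mu h+\frac32,
\end{equation}
with $\lambda_0\in\mathcal R\setminus\{1\}$, $\sigma_i=\pm1$ and $0\le\theta_1<\dots<\theta_{K_0}\le\pi/3$.

If $\delta>0$, then $\lambda(0^+)\in\{-h/2,0,h/2\}$, and we take this value as $\lambda_0$. The function $\lambda$ rises by single steps to $c$ and drops by one step at $\pi/3$. So $K_0\le c/h+3/2<\mu/h+3/2$.

If $\delta\le0$, then $\lambda(0^+)\in\{-h,-h/2,0\}$. The function $\lambda$ rises by single steps to $c-h$ and has no jump at $\pi/3$. When $\lambda(0^+)=-h$, we take $\lambda_0=0$ and include a downward step at $\theta_1=0$. Otherwise we take $\lambda_0=\lambda(0^+)$. In both cases $K_0\le c/h+1<\mu/h+3/2$.

\medskip\noindent
\textbf{Step 3: the staircase property.} The signal $\lambda+hv_\alpha$ can fail to be a waveform in two ways: $\theta_1$ may be zero, and some $\theta_i$ may coincide with an $\alpha_j$ at which the jump has the same sign. We remove both defects by a perturbation.

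The coefficients of the signal depend on $\alpha$ and $\theta$ only through the sums
\[
\sum_{j=1}^N(-1)^{j-1}\cos k\alpha_j+\sum_{i=1}^{K_0}\sigma_i\cos k\theta_i,\qquad k\in\E.
\]
Their Jacobian matrix with respect to $\alpha$ is invertible. By the implicit function theorem, for $\theta'$ near $\theta$ there is a smooth choice $\alpha(\theta')\in\Delta_I$, with $\alpha(\theta)=\alpha$, that keeps these sums constant.

Suppose that $\theta_i=\alpha_j$ and $\sigma_i=(-1)^{j-1}$. Then the partial derivatives of the sums with respect to $\theta_i$ and $\alpha_j$ coincide, so $\partial\alpha_j/\partial\theta_i'=-1$ at $\theta$. The function $\theta_i'-\alpha_j(\theta')$ thus has a nonzero gradient, and its zero set near $\theta$ is a hypersurface.

Choose $\theta'$ close to $\theta$, with $\theta_1'>0$ and outside these finitely many hypersurfaces. Let $\lambda'$ be given by \eqref{eq:lambda} with $\theta'$ in place of $\theta$. Its values lie in $\mathcal R\setminus\{1\}$. Hence $u=\lambda'+hv_{\alpha(\theta')}$ takes values in $\mathcal R$. It starts at $\lambda_0$, has at most $N+K_0$ jumps, all of size $h$, and solves \eqref{eq:SHE}.
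\end{proof}

\section{Structural properties of the harmonic elimination problem}\label{sec:structure}

\subsection{The solvable set}

Let $m_n^\ast$ be the supremum of the amplitudes $m$ for which \eqref{eq:SHE} has a measurable solution with $|u|\le1$. No waveform, whatever its number of levels and angles, can exceed $m_n^\ast$. The next theorem shows how little is lost by using two levels and $N$ angles in $I$.

\begin{theorem}\label{thm:range}
For every $n\ge1$,
\begin{equation}\label{eq:range}
\frac2{\sqrt3}<m_n\le m_n^\ast\le\frac2{\sqrt3}\sec\frac\pi{6n+6}.
\end{equation}
As $n\to\infty$, both $m_n$ and $m_n^\ast$ equal $\frac2{\sqrt3}\big(1+\frac{\pi^2}{72n^2}\big)+O(n^{-8/3})$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the upper bound.} Let $u$ solve \eqref{eq:SHE} with $|u|\le1$. Consider
\begin{equation}\label{eq:g}
g(t)=\frac{u(\pi/3+t)+u(\pi/3-t)}2=\sum_{k\text{ odd}}b_k\sin\frac{k\pi}3\cos kt,
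\end{equation}
which is half the voltage between two phases. The multiples of three drop out of the series. Hence $|g|\le1$, and $g-\mu\cos t$ contains only frequencies $k\ge6n+5$.

We now use Fej\'er's extremal polynomial \cite{F}. Put $M=6n+6$, $a_j=\sin(j\pi/M)$ and $Q(t)=\sum_{j=1}^{M-1}a_je^{ijt}$. Since $|Q|^2$ has degree $6n+4$,
\[
0\le\frac1{2\pi}\int_0^{2\pi}(1-g)|Q|^2dt=\sum_{j=1}^{M-1}a_j^2-\mu\sum_{j=1}^{M-2}a_ja_{j+1}=\Big(1-\mu\cos\frac\pi M\Big)\sum_{j=1}^{M-1}a_j^2.
\]
The last equality follows from $a_{j-1}+a_{j+1}=2a_j\cos(\pi/M)$ and $a_0=a_M=0$. This gives the last inequality of \eqref{eq:range}; the others follow from Theorem \ref{thm:two}. Note that $\sec(\pi/M)=1+\pi^2/(72n^2)+O(n^{-3})$.

\medskip\noindent
\textbf{Step 2: the lower bound.} By \eqref{eq:mn}, it suffices to construct a measurable function $I\to[0,1]$ with suitable moments. Set
\[
d=\lceil n^{1/3}\rceil,\qquad q=\Big\lceil\frac{n+1}d\Big\rceil+1,\qquad H=18d^2,\qquad \tau_0=\frac\pi{6dq}\Big(1-\frac1H\Big).
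\]
Let $P(\tau)=H$ if the distance from $\tau$ to $\frac\pi{3dq}\ZZ$ is at least $\tau_0$, and $P(\tau)=0$ otherwise. Then $P$ is even, has period $2\pi/(6dq)$, and has mean value one. Define
\[
\kappa(\tau)=\frac{1-\cos6d\tau}{36d^2},\qquad\varepsilon=\kappa(\tau_0),\qquad
G=1+\kappa-(\kappa-\varepsilon)P=1+\varepsilon-(\kappa-\varepsilon)(P-1).
\]

The function $\kappa$ increases with the distance to $\frac\pi{3d}\ZZ$, which is a subset of $\frac\pi{3dq}\ZZ$. Therefore $\kappa\ge\varepsilon$ wherever $P\ne0$. Since also $0\le\kappa\le1/H$, we get $0\le(\kappa-\varepsilon)P\le1$. It follows that
\[
0\le G(\tau)\le1+\kappa(\tau)\le1+\frac{\tau^2}2\le\sec\tau\qquad\text{for }0<\tau<\frac\pi3.
\]
So $v(t)=G(\tau)\cos\tau$, where $\tau=\pi/3-t$, takes values in $[0,1]$ on $I$.

The cosine series of $(\kappa-\varepsilon)(P-1)$ contains only multiples of six that are at least $6d(q-1)\ge6n+6$. Thus $v-(1+\varepsilon)\cos\tau$ is an $L^2$-convergent series in the functions $\cos l\tau$, with $l$ coprime to six and $l\ge6n+5$. By \eqref{eq:A3}, these functions are orthogonal to $D$ on $I$. By \eqref{eq:reference},
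\[
\frac8\pi y(v)=\frac2{\sqrt3}(1+\varepsilon)e_1,\qquad\text{so that}\qquad m_n\ge\frac2{\sqrt3}(1+\varepsilon).
\]
Finally, $dq=n+O(d)$ and $6d\tau_0\le\pi/q$. Hence
\[
\varepsilon=\frac{\tau_0^2}2\big(1+O(q^{-2})\big)=\frac{\pi^2}{72n^2}\Big(1+O\Big(\frac dn+\frac1{d^2}+\frac1{q^2}\Big)\Big)=\frac{\pi^2}{72n^2}+O(n^{-8/3}).\qedhere
\]
\end{proof}

\subsection{Minimal number of switches}

For $0<m<m_n$, part 3 of Theorem \ref{thm:general} shows that $N$ is the least number of angles among two-level solutions of \eqref{eq:SHE} that do not switch in $(\pi/3,\pi/2)$. The following bounds hold wherever the angles lie.

\begin{proposition}\label{prop:lower}
Let $L\ge2$.
\begin{itemize}
\item[1.] The targets attained by $L$-level waveforms with fewer than $N$ angles form a null set in $\RR^N$. In particular, for almost every $b\in\Sigma$, the least number of angles of a two-level waveform with coefficients $b$ is exactly $N$.
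\item[2.] If an $L$-level waveform with $K$ angles solves \eqref{eq:SHE} with $m>0$, then
\[
K\ge\max\Big\{\frac{3n}4,\ \frac\mu h\cos\frac\pi{6n+6}-\frac12\Big\}.
\]
If moreover $L=2$ and $m\le2/\sqrt3$, then $K\ge(3N-1)/4$.
\end{itemize}
\end{proposition}

\begin{proof}
The set in part 1 is a finite union of smooth images of simplices of dimension less than $N$, so it is null. The boundary of the convex set $\Sigma$ is also null, and Theorem \ref{thm:general} gives the second assertion.

For part 2, note that $\|u\|_\infty\le h(K+\frac12)$. Applying \eqref{eq:range} to $u/\|u\|_\infty$ gives the second term in the maximum.

The function $g$ in \eqref{eq:g} has at most $8K+4$ jumps per period. Let $c_k$ be the complex Fourier coefficients of its distributional derivative. For $|k|\le6n+4$, we have $c_k\ne0$ exactly when $k=\pm1$. The Toeplitz matrix $(c_{i-j})$ of even order $6n+4$ therefore has determinant $\pm(c_1c_{-1})^{3n+2}\ne0$. This matrix is a sum of matrices of rank one, one for each jump. Hence $8K+4\ge6n+4$.

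If $L=2$ and $\mu\le1$, then $g$ takes values in $\{-1,0,1\}$. So $g-\mu\cos t$ can change sign only at a jump of $g$ or at $\pm\pi/2$. By the Sturm--Hurwitz theorem, a nonzero piecewise continuous $2\pi$-periodic function with no frequencies below $\nu$ changes sign at least $2\nu$ times per period. With $\nu=6n+5$ this gives $8K+6\ge12n+10$, that is, $K\ge(3N-1)/4$.
\end{proof}

The bound in part 1 of Theorem \ref{thm:multi} is thus optimal up to an absolute factor, uniformly in $n$, $L$ and $m$. The ratio of the upper to the lower bound tends to one when $n\to\infty$ and $\mu/(hn)\to\infty$.

\section{Numerical illustration}\label{sec:numerics}

The following values play no role in the proofs. They are familiar numerical solutions, and can be checked by substitution.

For $n=1$ and $m=0.8$, the solution in part 1 of Theorem \ref{thm:two} is $\alpha\approx(18.35^\circ,37.03^\circ,48.45^\circ)$. The table lists the limiting waveforms of part 2 and compares their amplitudes with \eqref{eq:range}. For reference, $2/\sqrt3\approx1.1547$.

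\begin{center}
\begin{tabular}{c|l|c|c}
$n$ & angles at $m=m_n$ & $m_n$ & upper bound for $m_n^\ast$\\ \hline
$1$ & $16.247^\circ,\ 22.069^\circ$ & $1.1884$ & $1.1954$\\
$2$ & $10.546^\circ,\ 16.092^\circ,\ 30.905^\circ,\ 32.867^\circ$ & $1.1704$ & $1.1725$
\end{tabular}
\end{center}

\section{Conclusions and open problems}\label{sec:open}

For two-level three-phase converters, the rule of one angle per equation is valid for any number of consecutive harmonic pairs starting from $(5,7)$, and for all $0<m\le2/\sqrt3$. The angles come from a convex minimization problem, so no good initial guess is required. The following questions remain open.

\begin{itemize}
\item[1.] \textbf{An even number of equations.} If the harmonic $6n+1$ is left free, there are $2n$ equations, and Theorem \ref{thm:two} solves them with $2n+1$ angles. We have not proved that $2n$ angles suffice. By Remark \ref{rem:even}, the Chebyshev property can fail in this case.

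\item[2.] \textbf{The exact count for more levels.} For three levels we obtain $N$ angles when $m\le2/3$, and at most $N+2$ when $2/3<m\le2/\sqrt3$. We do not know whether $N$ suffice throughout. For large $L$, Proposition \ref{prop:lower} shows that some dependence on $L$ is necessary.

\item[3.] \textbf{Exceptional amplitudes.} The line $\RR e_1$ is a null set, so part 1 of Proposition \ref{prop:lower} says nothing about it. We do not know whether only finitely many amplitudes can be attained with fewer than $N$ angles when switching in $(\pi/3,\pi/2)$ is allowed.

\item[4.] \textbf{The end of the solvable set.} Theorem \ref{thm:range} gives $m_n^\ast-m_n=O(n^{-8/3})$. It leaves open whether $m_n=m_n^\ast$ for every $n$.
\end{itemize}

\appendix
\section{Technical results}

\begin{lemma}
Let $k$ and $l$ be positive integers coprime to six, and let $\delta_{kl}$ be the Kronecker symbol. Then
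\begin{gather}
\cos\frac{k\pi}3=\frac12,\qquad\sin\frac{k\pi}2=2\sin\frac{k\pi}6,\label{eq:A1}\\
\int_0^{\pi/3}\sin kt\,dt=\int_{\pi/3}^{\pi/2}\sin kt\,dt=\frac1{2k},\label{eq:A2}\\
\int_0^{\pi/3}\cos\Big(l\Big(\frac\pi3-t\Big)\Big)\sin kt\,dt=\frac\pi6\sin\frac{k\pi}3\,\delta_{kl},\label{eq:A3}\\
\int_{\pi/6}^{\pi/2}\sin\Big(t-\frac\pi6\Big)\sin kt\,dt=\frac{\pi\sqrt3}{12}\,\delta_{k1}.\label{eq:A4}
\end{gather}
\end{lemma}

\begin{proof}
The first identity in \eqref{eq:A1} holds because $k\equiv\pm1\pmod6$. The second follows from
\[
\sin\frac{k\pi}2-\sin\frac{k\pi}6=2\cos\frac{k\pi}3\sin\frac{k\pi}6.
\]
Identity \eqref{eq:A2} follows from $\cos(k\pi/3)=1/2$ and $\cos(k\pi/2)=0$.

With $a=\pi/3$, the integrand in \eqref{eq:A3} is
\[
\tfrac12\sin\big((k+l)t-la\big)+\tfrac12\sin\big((k-l)t+la\big).
\]
The first term has integral $(\cos la-\cos ka)/(2k+2l)=0$. The second has integral $(\cos la-\cos ka)/(2k-2l)=0$ if $k\ne l$, and $\frac a2\sin ka$ if $k=l$.

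For \eqref{eq:A4}, substitute $t=s+\pi/6$. Since $k$ is odd, $\sin k(s+\pi/6)=\sin(k\pi/2)\cos k(\pi/3-s)$. The result then follows from \eqref{eq:A3}, applied with $1$ in place of $k$ and $k$ in place of $l$.
\end{proof}

\end{document}
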